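# A Short Proof of Asymptotic Normality for Double Machine Learning in Mediation Analysis with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zenati, Abécassis, Josse and Thirion (2025) proposed a double machine learning (DML) estimator of the mediated response to a continuous treatment. Their main theorem states that it is asymptotically normal even when some nuisance models are misspecified. We give a short proof based on one algebraic identity and one second-moment bound. It covers every treatment dimension and all four robustness configurations, and it needs only two of their three product rates. The printed statement is false if read literally. We prove it with corrected bias and variance formulas, with the rate condition interpreted as in the authors' commentary, and with the conditions used tacitly in their proof made explicit. Counterexamples explain these amendments.

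## 1 INTRODUCTION

A treatment can affect an outcome directly or through a mediator, and mediation analysis aims to separate the two pathways (Pearl, 2001). Both effects are contrasts of the mediated response: the mean outcome when the treatment is set to $t$ and the mediator behaves as it would under $t'$. With a continuous treatment, such as a dose, no unit is observed at exactly these levels, so estimators smooth over nearby levels.

Zenati et al. (2025) combine such smoothing with a multiply robust moment function and cross-fitting. Their main theorem gives a linear representation and a Gaussian limit for the resulting estimator. The proof splits the remainder into eighteen terms in three families and the variance into six further terms. It repeats a kernel expansion for many of them and distinguishes cases according to which nuisance models are correct.

Our first contribution is a shorter argument. Up to two products of errors, the moment function is a linear combination of four random variables that involve no estimated quantity. We compute the conditional moments of these four variables once. A single inequality then replaces the estimated coefficients by their limits, and the same moments give the central limit theorem. Second, the argument weakens several hypotheses: one product rate and one third-moment condition disappear, and the regressions may be unbounded. Third, we identify the corrections that the statement requires.

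### 1.1 Related Work

The moment function comes from Tchetgen Tchetgen and Shpitser (2012), in the parametrization of Farbmacher et al. (2022). The practice of conditioning on the training folds is that of Chernozhukov et al. (2018), and Colangelo and Lee (2020) developed it for kernel-smoothed scores. Zhang and Chen (2025) allow misspecified limits for dose-response derivatives, with product rates measured from the truth, as they are here.

The closest result to that of Zenati et al. is Theorem 1 of Xu et al. (2021). It concerns a version of the estimator based on mediator densities, and it requires all nuisance estimators to be bounded and consistent. General DML theorems for local and nested functionals are given by Chernozhukov et al. (2021, 2022) and Meza and Singh (2022). We use none of these theorems.

Two ideas in our proof have direct precedents.

- Writing the bias as a sum of products of errors is the mixed bias property (Rotnitzky et al., 2021; Chernozhukov et al., 2022, Lemma 1). Pairing each regression with a single weight is familiar from sequential double robustness (Luedtke et al., 2017) and from front-door estimation (Guo et al., 2023).
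- El Khoury et al. (2026, Remark E.1) split a fitted score into a linear part and a product that is bounded only in $L^1$, in a root-$n$ problem.

What we add is a splitting of the smoothed mediation score whose coefficients always lie in one fixed hyperplane of $L^2$. On that hyperplane, one bound controls sampling error and smoothing bias together, whether or not the nuisance limits are correct.

## 2 BACKGROUND

### 2.1 Mediated response

We observe $n$ independent copies of $(Y,T,M,X)$, consisting of an outcome, a treatment in $\mathcal T\subset\mathbb R^d$, a mediator and covariates. Put $W=(M,X)$ and write $\|\cdot\|$ for the $L^2$ norm under the law of $W$. Let $g_s(W)$ be the conditional density of $T$ at $s$ given $W$, and let $\mu_s(W)=\mathbb E[Y\mid T=s,W]$.

Fix interior points $t,t'$ of $\mathcal T$, possibly equal. Let $f(X)$ be the conditional density of $T$ at $t'$ given $X$, and set

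$$
\mu=\mu_t,\qquad \omega=\mathbb E[\mu(W)\mid T=t',X],\qquad \lambda=\frac1f,\qquad r=\frac{g_{t'}}{g_t}.
$$

The target is $\eta=\mathbb E[\omega(X)]$.

**Assumption 1 (Positivity and integrability).** There are constants $0<c\le C<\infty$ such that, almost surely, $g_t,g_{t'}\ge c$ and $g_s\le C$ for all $s$. Moreover $\mu\in L^2$.

### 2.2 Mediation formula

Suppose that consistency and positivity hold, and that $\{Y(s,m),M(s')\}\perp T\mid X$ and $Y(s,m)\perp M(s')\mid T=s',X$ for all $s,s',m$. The mediation formula then identifies $\eta$ with $\mathbb E[Y(t,M(t'))]$ (Pearl, 2001; Imai et al., 2010). We use this only to interpret $\eta$. The proof relies on Bayes' rule, which gives

$$
\mathbb E[g_{t'}\mid X]=f,\qquad \mathbb E[g_{t'}\mu\mid X]=f\omega. \tag{1}
$$

In particular, $\lambda$ and $r$ are bounded and $\omega\in L^2$.

## 3 CONTINUOUS TREATMENT MEDIATION

**Assumption 2 (Kernel).** The function $k$ is bounded and symmetric, with $\int k=1$ and $\int u^2|k(u)|\,du<\infty$.

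Write $\kappa=\int u^2k(u)\,du$, $R_k=\int k^2$ and $\mathbf k(u)=\prod_{j=1}^d k(u_j)$. For a bandwidth $h\in(0,1]$, let $K_b=h^{-d}\mathbf k((T-b)/h)$.

A *candidate* is a tuple $\tilde\nu=(\tilde\lambda(X),\tilde r(W),\tilde\mu(W),\tilde\omega(X))$ of square-integrable functions with $\tilde\lambda$ bounded. Its moment function is

$$
\psi(\tilde\nu)=K_t\tilde\lambda\tilde r\,(Y-\tilde\mu)+K_{t'}\tilde\lambda\,(\tilde\mu-\tilde\omega)+\tilde\omega-\eta .
$$

Put $U=Y-\mu$ and

$$
\xi=(K_tU,\ K_t,\ K_{t'},\ 1),\qquad e=(0,\ g_t,\ g_{t'},\ 1).
$$

We call a square-integrable function $a(W)\in\mathbb R^4$ *balanced* if $\mathbb E[a\cdot e]=0$. Balanced functions form a vector space that does not depend on $h$.

**Lemma 1 (Decomposition).** For every candidate, $\psi(\tilde\nu)=a(\tilde\nu)\cdot\xi-Q(\tilde\nu)$, where

$$
\begin{aligned}
a(\tilde\nu)&=\big(\tilde\lambda\tilde r,\ \ \tilde\lambda r(\mu-\tilde\mu),\ \ \tilde\lambda(\tilde\mu-\omega)-\lambda(\tilde\omega-\omega),\ \ \tilde\omega-\eta\big),\\
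Q(\tilde\nu)&=K_t\tilde\lambda(\tilde r-r)(\tilde\mu-\mu)+K_{t'}(\tilde\lambda-\lambda)(\tilde\omega-\omega).
\end{aligned}
$$

Moreover, $a(\tilde\nu)$ is balanced.

The proof is in Appendix B.

The estimator of Zenati et al. is computed as follows. Partition $[n]=\{1,\dots,n\}$ into a fixed number of folds $I_1,\dots,I_L$, independently of the data. From the observations outside $I_\ell$, estimate $\mu,\omega,f,g_t,g_{t'}$, where the estimates of $\omega$ and $f$ are functions of $X$ alone. Set $\hat\lambda=1/\hat f$, $\hat r=\hat g_{t'}/\hat g_t$ and $\hat\nu_\ell=(\hat\lambda,\hat r,\hat\mu,\hat\omega)$. The estimator $\hat\eta$ is given by

$$
\hat\eta-\eta=\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\psi_i(\hat\nu_\ell),
$$

in which $\eta$ cancels from the two sides.

## 4 ASYMPTOTIC ANALYSIS

The next two assumptions apply to each fold.

**Assumption 3 (Nuisance convergence).** The estimates of $\mu,\omega,f,g_t,g_{t'}$ converge in $\|\cdot\|$, in probability, to fixed functions $\bar\mu,\bar\omega,\bar f,\bar g_t,\bar g_{t'}\in L^2$ that are common to all folds. We have $\bar f,\bar g_t\ge c$, and $\hat f,\hat g_t\ge c$ with probability tending to one.

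Define $\bar\lambda$, $\bar r$ and $\bar\nu$ from these limits. The limits need not equal the true functions.

**Assumption 4 (Nuisance rates).**

$$
\varepsilon_\ell:=\|\hat r-r\|\,\|\hat\mu-\mu\|+\|\hat\lambda-\lambda\|\,\|\hat\omega-\omega\|=o_p\big((nh^d)^{-1/2}\big).
$$

**Assumption 5 (Regularity).** Almost surely:

1. On fixed balls around $t$ and $t'$, the maps $s\mapsto g_s$ and $s\mapsto\mu_s$ are twice continuously differentiable, with first and second derivatives bounded by $C$.
2. The map $s\mapsto\mathbb E[U^2\mid T=s,W]$ is bounded by $C$ on $\mathcal T$ and continuous at $t$.

Below, the gradient $\nabla$ and the Laplacian $\Delta$ act on the treatment level.

**Theorem 1 (Asymptotic normality).** Suppose that Assumptions 1–5 hold, $h\to0$, $nh^d\to\infty$ and $nh^{d+4}=O(1)$. Then

$$
\sqrt{nh^d}\,(\hat\eta-\eta)=\sqrt{\frac{h^d}{n}}\sum_{i=1}^n\psi_i(\bar\nu)+o_p(1). \tag{2}
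$$

Suppose also that, almost surely,

$$
\sup_{s\in\mathcal T}\mathbb E[|U|^3\mid T=s,W]\le C. \tag{3}
$$

Then $\sqrt{nh^d}\,(\hat\eta-\eta-h^2\mathrm B)\xrightarrow{d}\mathcal N(0,\mathrm V)$, where

$$
\begin{aligned}
\mathrm B&=\frac\kappa2\,\mathbb E\Big[\bar\lambda\bar r\big\{2\nabla\mu_t\cdot\nabla g_t+g_t\Delta\mu_t+(\mu-\bar\mu)\Delta g_t\big\}+\bar\lambda(\bar\mu-\bar\omega)\Delta g_{t'}\Big],\\
\mathrm V&=R_k^d\,\mathbb E\Big[\bar\lambda^2\bar r^2g_t\,\mathbb E\big[(Y-\bar\mu)^2\mid T=t,W\big]+\bar\lambda^2g_{t'}(\bar\mu-\bar\omega)^2\\
&\hspace{4.5em}+2\cdot\mathbf 1_{\{t=t'\}}\,\bar\lambda^2g_t(\mu-\bar\mu)(\bar\mu-\bar\omega)\Big].
\end{aligned}
$$

The proof is in Appendix C.

**Comparison with Zenati et al. (2025).** Theorem 1 is their asymptotic normality theorem, in the $d$-dimensional form of their appendix, with the following differences. The examples cited are in Appendix D.

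*Conclusions.* We make three corrections.

- Their displayed expansion omits the term $-\eta$, which is present in their moment function and in their proof.
- The bias derived in their proof has $(\mu-\bar\mu)\Delta\mu_t$ in place of $(\mu-\bar\mu)\Delta g_t$ (Example 2). It agrees with ours when $\bar\mu=\mu$.
- By Bayes' rule, their variance is the sum of the first two terms of $\mathrm V$. It is correct if $t\ne t'$ or $\bar\mu=\mu$, but not in general (Example 3).

*Rates.* Their displayed products measure errors from the nuisance limits, and with that reading the theorem is false (Example 1). Their commentary instead measures a misspecified function's error from the truth, so that its partner must converge at rate $o_p((nh^d)^{-1/2})$. Their proof uses this second reading, and so do we.

Their weighted norms are equivalent to $\|\cdot\|$ under Assumption 1. When the estimated denominators are at least $c$,

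$$
|\hat\lambda-\lambda|\le c^{-2}|\hat f-f|,\qquad |\hat r-r|\le c^{-1}\big(|\hat g_{t'}-g_{t'}|+r\,|\hat g_t-g_t|\big).
$$

Hence their second and third rate conditions imply Assumption 4, with the density error taken at both treatment levels as their proof requires. Their first condition, which pairs $\hat f$ with $\hat\mu$, is not needed. Their four robustness configurations say that one of $g,\mu$ and one of $f,\omega$ have correct limits. All four are covered.

*Tacit conditions.* Their proof uses four conditions that their statement does not list:

- the levels $t,t'$ are interior, in every kernel expansion;
- the estimated denominators are bounded below, in passing from densities to their reciprocals;
- the true nuisance functions and their limits are bounded, in the variance calculation;
- the conditional density $g_s$, and not only the joint density, has bounded derivatives, in the Taylor remainders.

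Examples 4–7 show that none of the four can simply be deleted. Of the third, we retain only square integrability and bounds on $g_s$ and $\mu_s-\mu_t$.

*Moments.* With $\mu_s-\mu_t$ bounded, their condition on $\operatorname{var}(Y\mid T,W)$ gives Assumption 5.2. Their uniform bound on $\mathbb E[|Y-\bar\mu_s|^3\mid T=s,W]$ bounds $\mu_s-\bar\mu_s$ by Jensen's inequality, and so gives (3). We do not need their third-moment condition on $\bar\mu-\bar\omega$, third derivatives, or smoothness of the kernel and of the limits.

## 5 DISCUSSION

The mediation structure enters the proof through Lemma 1, and the kernel through the moments of $\xi$. Since $\xi$ contains no estimate, no fitted function is ever Taylor expanded. Since $a(\tilde\nu)$ is balanced for every candidate, misspecification needs no separate argument. Since $Q$ is bounded only in $L^1$, the fitted moment function need not have finite variance.

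The correction at $t=t'$ matters in practice, because the natural direct and indirect effects each involve a mediated response with equal treatment levels.

# APPENDIX

Appendix A fixes conventions. Appendices B and C contain the whole proof. Appendix D gives the counterexamples, on which the proof does not depend.

## A NOTATIONS

A subscript $i$ denotes evaluation at the $i$th observation, and $|\cdot|$ is the Euclidean norm. The symbol $\lesssim$ hides a constant that depends only on $c,C,k,d$, the radii in Assumption 5 and $\sup_n nh^{d+4}$. For $I\subset[n]$, put

$$
S_I(a)=\sqrt{h^d/n}\,\sum_{i\in I}a(W_i)\cdot\xi_i .
$$

## B MOMENT FUNCTION AND KERNEL SMOOTHING

*Proof of Lemma 1.* For the identity, substitute $Y=U+\mu$ and compare the coefficients of $K_tU$, $K_t$, $K_{t'}$ and $1$. Next, since $rg_t=g_{t'}$,

$$
a(\tilde\nu)\cdot e=\tilde\lambda g_{t'}(\mu-\omega)+(1-\lambda g_{t'})(\tilde\omega-\omega)+(\omega-\eta).
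$$

The first two terms have mean zero given $X$ by (1). The third has mean zero by the definition of $\eta$. ∎

**Lemma 2 (Moments of $\xi$).** Under Assumptions 1, 2 and 5, almost surely,

$$
\big|\mathbb E[\xi\mid W]-e\big|\lesssim h^2,\qquad \mathbb E[|\xi|^p\mid W]\lesssim h^{-(p-1)d} \tag{4}
$$

for $p=1,2$, and also for $p=3$ under (3). As $h\to0$, almost surely,

$$
h^{-2}\big(\mathbb E[\xi\mid W]-e\big)\to\beta,\qquad h^d\,\mathbb E[\xi\xi^\top\mid W]\to\Sigma, \tag{5}
$$

where

$$
\begin{aligned}
\beta&=\tfrac\kappa2\big(2\nabla\mu_t\cdot\nabla g_t+g_t\Delta\mu_t,\ \ \Delta g_t,\ \ \Delta g_{t'},\ \ 0\big),\\
a^\top\Sigma a&=R_k^d\big\{g_t\,\mathbb E[(a_1U+a_2)^2\mid T=t,W]+g_{t'}a_3^2+2\cdot\mathbf 1_{\{t=t'\}}g_ta_2a_3\big\}.
\end{aligned}
$$

*Proof.* Fix $W$, and let $b,b'\in\{t,t'\}$. The second bound in (4) follows from

$$
\mathbb E\big[|K_b|^p(1+|U|^p)\mid W\big]\lesssim h^{-(p-1)d}\textstyle\int|\mathbf k|^p .
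$$

For $j=0,1,2$, let $q_j(s)=g_s\,\mathbb E[U^j\mid T=s,W]$, extended by zero outside $\mathcal T$. These functions are bounded, with $q_0(s)=g_s$ and $q_1(s)=(\mu_s-\mu_t)g_s$. In particular $q_1(t)=0$.

For $j\le1$, put $\rho(v)=q_j(b+v)-q_j(b)-\nabla q_j(b)\cdot v$. Then $|\rho(v)|\lesssim|v|^2$ for all $v$, by Taylor's theorem inside the ball around $b$ and by boundedness outside it. By symmetry of the kernel,

$$
h^{-2}\big(\mathbb E[K_bU^j\mid W]-q_j(b)\big)=\int\mathbf k(u)\,h^{-2}\rho(hu)\,du .
$$

This is bounded, and it tends to $\frac\kappa2\Delta q_j(b)$ by dominated convergence. Both claims about $\mathbb E[\xi\mid W]$ follow.

The last row and column of $h^d\,\mathbb E[\xi\xi^\top\mid W]$ tend to zero by (4). Every other entry has the form

$$
h^d\,\mathbb E[K_bK_{b'}U^j\mid W]=\int\mathbf k(u)\,\mathbf k\Big(u+\frac{b-b'}h\Big)\,q_j(b+hu)\,du,
$$

where $j=2$ occurs only with $b=b'=t$. If $b=b'$, this tends to $R_k^dq_j(b)$ by dominated convergence. If $b\neq b'$, one of the two kernel arguments has norm at least $|b-b'|/(2h)$. The integral is then bounded by a constant times $\int_{|u|\ge|b-b'|/(2h)}|\mathbf k|$, which tends to zero. ∎

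## C ASYMPTOTIC ANALYSIS

We prove the two conclusions of Theorem 1 in turn.

### C.1 Linear representation

For every balanced $a$ and every $I\subset[n]$, independence and (4) give

$$
\mathbb E[S_I(a)^2]\le h^d\,\mathbb E[(a\cdot\xi)^2]+nh^d\big(\mathbb E[a\cdot(\xi-e)]\big)^2\lesssim(1+nh^{d+4})\|a\|^2\lesssim\|a\|^2. \tag{6}
$$

Write $\hat a_\ell=a(\hat\nu_\ell)$ and $\bar a=a(\bar\nu)$. We will apply (6) to their difference, so we first check that it is small. If $|\hat u|,|u|\le1/c$, then for every $A>0$,

$$
\|\hat u\hat v-uv\|\le c^{-1}\|\hat v-v\|+A\|\hat u-u\|+2c^{-1}\|v\mathbf 1_{\{|v|>A\}}\| .
$$

Thus convergence in $L^2$, in probability, passes to products in which one factor is uniformly bounded. Since $x\mapsto1/x$ is bounded and Lipschitz on $[c,\infty)$, Assumption 3 yields in turn $\hat\lambda\to\bar\lambda$, $\hat r\to\bar r$ and $\hat a_\ell\to\bar a$ in this sense. Passing to the limit in $\varepsilon_\ell=o_p(1)$ gives

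$$
\|\bar r-r\|\,\|\bar\mu-\mu\|=\|\bar\lambda-\lambda\|\,\|\bar\omega-\omega\|=0. \tag{7}
$$

Hence $Q(\bar\nu)=0$, and the leading term in (2) equals $S_{[n]}(\bar a)$.

By Lemma 1,

$$
\sqrt{nh^d}\,(\hat\eta-\eta)-S_{[n]}(\bar a)=\sum_{\ell=1}^L\Big\{S_{I_\ell}(\hat a_\ell-\bar a)-\sqrt{h^d/n}\sum_{i\in I_\ell}Q_i(\hat\nu_\ell)\Big\}.
$$

Fix $\ell$ and condition on the observations outside $I_\ell$. With probability tending to one, $\hat\nu_\ell$ is then a fixed candidate with $|\hat\lambda|\le1/c$, and $\hat a_\ell-\bar a$ is balanced. Apply (6) to the first term in braces. Apply (4) with $p=1$ and the Cauchy–Schwarz inequality to the second. The conditional expected absolute value of the $\ell$th summand is therefore

$$
\lesssim\|\hat a_\ell-\bar a\|+\sqrt{nh^d}\,\varepsilon_\ell=o_p(1).
$$

By the conditional Markov inequality, each of the $L$ summands is $o_p(1)$. This proves (2).

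### C.2 Asymptotic normality

We use the Lindeberg–Feller theorem in the following form (van der Vaart, 1998, Proposition 2.27). For each $n$, let $D_1,\dots,D_n$ be independent copies of a variable $D$ whose law may depend on $n$. If $n\operatorname{var}D\to V$ and $n\,\mathbb E[D^2\mathbf 1_{\{|D|>\delta\}}]\to0$ for every $\delta>0$, then $\sum_i(D_i-\mathbb ED)\xrightarrow{d}\mathcal N(0,V)$.

Take $D=\sqrt{h^d/n}\;\bar a\cdot\xi$, so that $\sum_iD_i=S_{[n]}(\bar a)$. Since $\bar a$ is balanced, (4), (5) and dominated convergence give

$$
n\,\mathbb ED=\sqrt{nh^d}\,h^2\,\mathbb E[\bar a\cdot\beta]+o(1),\qquad n\,\mathbb ED^2\to\mathbb E[\bar a^\top\Sigma\bar a].
$$

The first quantity is bounded, so $n\operatorname{var}D$ has the same limit as $n\,\mathbb ED^2$. By (4) with $p=2$ and $p=3$, and dominated convergence again,

$$
n\,\mathbb E[D^2\mathbf 1_{\{|D|>\delta\}}]\lesssim\mathbb E\min\Big\{|\bar a|^2,\ \frac{|\bar a|^3}{\delta\sqrt{nh^d}}\Big\}\to0 .
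$$

Finally, (7) simplifies $\bar a$ to

$$
\bar a=\big(\bar\lambda\bar r,\ \ \bar\lambda\bar r(\mu-\bar\mu),\ \ \bar\lambda(\bar\mu-\bar\omega),\ \ \bar\omega-\eta\big).
$$

Here $\bar a_1U+\bar a_2=\bar\lambda\bar r(Y-\bar\mu)$, and $\bar r=1$ when $t=t'$. Thus $\mathbb E[\bar a\cdot\beta]=\mathrm B$ and $\mathbb E[\bar a^\top\Sigma\bar a]=\mathrm V$. The result follows from (2) and Slutsky's lemma. ∎

## D COUNTEREXAMPLES TO THE PRINTED STATEMENT

Each example satisfies the hypotheses as printed by Zenati et al. (2025) and violates their Gaussian limit.

All are variations on one model. Take $d=1$, $t=1/2$, $t'=0$ and $h=n^{-1/5}$, so that $(nh)^{-1/2}=h^2$. Let $k$ be a smooth symmetric density that is positive exactly on $(-1,1)$. Let $T\sim\mathrm{Unif}[-1,1]$, $X,M\sim\mathrm{Unif}[0,1]$ and $Y\sim\mathcal N(0,1)$ be independent, with $Y(s,m)=Y$ and $M(s)=M$. Then $\mu=\omega=\eta=0$ and $f=g_s=1/2$.

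The nuisance estimates are deterministic and equal to the truth unless stated otherwise. Except in Examples 5 and 6, $\hat\eta$ has standard deviation $O(h^2)$. We take $n$ large.

**Example 1 (Rates measured from the limits).** Let $\hat\omega=\bar\omega=1$ and $\hat f=(2+2/\log n)^{-1}$. Each printed product contains $\|\hat\mu-\bar\mu\|$ or $\|\hat\omega-\bar\omega\|$, so all three vanish. Yet $\mathbb E\hat\eta=-1/\log n$, and $\sqrt{nh}\,\hat\eta\to-\infty$ in probability.

**Example 2 (Bias).** Give $T$ the density $p(s)=3(1+s^2)/8$ on $[-1,1]$. Take $t'=-1/2$ and $\hat\mu=\bar\mu=1$. The moment function is $\{K_t(Y-1)+K_{t'}\}/p(1/2)$, which has mean zero by symmetry. Our $\mathrm B$ is zero, whereas the printed bias is $\kappa p''(t')/(2p(t'))>0$.

**Example 3 (Variance at equal levels).** Take $t=t'=0$ and $\hat\mu=\bar\mu=1$. The moment function is $2K_0Y$, so the limiting variance is $2R_k$, as in Theorem 1. The printed formula gives $6R_k$.

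**Example 4 (Boundary).** Take $t'=1$ and $\hat\omega=\bar\omega=1$. Then $\mathbb E\hat\eta=1-2\,\mathbb EK_1=1/2$, so $\hat\eta$ is inconsistent.

**Example 5 (Small denominators).** Let $\hat f=\exp(-n)$ on $\{X\le n^{-1/2}\}$ and $\hat f=1/2$ elsewhere. Then $\|\hat f-f\|\to0$ and all products vanish. Since $n^{1/2}h\to\infty$, with probability tending to one some observation has $X_i\le n^{-1/2}$ and $|T_i-t|\le h/2$. Given all treatments and covariates, $\hat\eta$ is then a centered Gaussian variable with standard deviation at least a constant times $\exp(n)/n$.

**Example 6 (Integrability).** Let $X$ be symmetric $3/2$-stable and replace $Y$ by $X+Y$. Then $\mu=\omega=X$ and $\hat\eta=n^{-1}\sum_iX_i+O_p(n^{-2/5})$. The sample mean has the law of $n^{-1/3}X$, so $\sqrt{nh}\,\hat\eta$ is not tight.

**Example 7 (Smoothness of the joint density alone).** Let $A_1,A_2,\dots$ be separated intervals, with $A_j$ of length $8^j$, and give $X$ the density $16^{-j}$ on $A_j$. Choose a smooth nonzero $\phi$ supported in $[1/2,1]$ with $0\le\phi\le1/2$. For $X\in A_j$ and $s\in[-1,1]$, set

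$$
g_s=\tfrac12+\phi(2^js)-2^{-j}\phi(-s).
$$

This is a density bounded below by $1/4$, and the joint density has three bounded derivatives in $s$. Take $\hat\omega=\bar\omega=1$. For each $j$, the map $s\mapsto g_s$ is constant near $t'=0$, so the printed bias is zero. However,

$$
\mathbb E\hat\eta=-2\sum_{j\ge1}2^{-j}\int k(u)\,\phi(2^jhu)\,du .
$$

All summands are nonnegative, and the one with $1\le2^jh<2$ is at least a constant times $h$. Hence $\sqrt{nh}\,\hat\eta\to-\infty$ in probability.
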